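# IMPORTANCE SAMPLING FOR AMERICAN OPTIONS WITH ERROR LOGARITHMIC IN THE NUMBER OF EXERCISE DATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the value function of an option with $N$ exercise dates is known up to a uniform relative error $\epsilon\le 1/2$. Bolia, Glasserman and Juneja (2004) bound the variance of the resulting importance sampling estimator, and the associated dual upper bound, by quantities exponential in $N$. We make the dependence on $N$ logarithmic. Our method assumes that European prices of the approximate value function can be evaluated and used to bias the transitions, as is the case for their untruncated basis functions. It takes $O(1/\epsilon)$ draws per date. With $\lambda=\epsilon\log(1+N\epsilon)$, the expected dual bound exceeds the price by a relative amount $O(\sqrt\lambda+\lambda)$. The relative variance under the optimal exercise rule is $O(\lambda)$. This holds for a single path when $\lambda$ is below an absolute constant, and for all $N$ if paths may be split. For bounded $\lambda$ and $N\ge5$, both orders are optimal among single-path samplers that use only payoffs and these European prices, along the path and one step ahead.

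## 1 INTRODUCTION

Simulation methods for American options usually begin by approximating the value function. The approximation then supplies an exercise rule, an upper bound on the price, and a means of reducing variance. Since continuous exercise is modeled by taking many exercise dates, it matters how the approximation error accumulates over these dates.

Bolia, Glasserman and Juneja (2004), henceforth BGJ, bias each transition by the approximate value function at the next date. The likelihood ratio yields a price estimator and a version of the multiplicative dual of Jamshidian (2007). Their Proposition 2 assumes a uniform relative error $\epsilon$. With $\kappa=(1+\epsilon)/(1-\epsilon)$, it bounds the dual estimator by $\kappa^N$ times the price and the relative variance by $\kappa^N-1$. Juneja and Kalra (2009) develop the method further. Chen and Glasserman (2007) show that the variance of the multiplicative dual typically grows much faster with the horizon than that of the additive dual of Rogers (2002) and Haugh and Kogan (2004). Haugh and Kogan bound the additive duality gap by the root of the summed squared errors, which is of order $\epsilon\sqrt N$ for bounded values.

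The same accumulation has been studied in sequential Monte Carlo, where biasing by approximate value functions is called twisting (Guarniero, Johansen and Lee 2017). Resampling and backtracking replace exponential dependence on the horizon by polynomial dependence (Cérou, Del Moral and Guyader 2011; Rohatgi et al. 2025; Golowich et al. 2026; Zhu and Lu 2026). Rohatgi et al. also note that errors do not accumulate if the approximation is the exact conditional expectation of some terminal reward. A European price has this property until it matures. In general, however, no single European price follows the value of an American option closely.

In this paper we bias the transitions by a European price of the approximate value function, and we select its maturity along the path by bisection. A maturity is abandoned only when the option is seen to lose a fixed fraction of its value by waiting that long. The total value that can be lost is limited, so there are few changes of maturity, and error accumulates only at these changes. Under the error hypothesis of BGJ, with $\epsilon\le1/2$ and $O(1/\epsilon)$ draws per date, the bounds depend on $N$ only through $\lambda=\epsilon\log(1+N\epsilon)$:

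| Sampler | Relative variance | Relative duality gap |
|---|---|---|
| BGJ, their bounds | $\kappa^N-1$ | $\kappa^N-1$ |
| BGJ, sharpened in Section 2.3 | $(1-\epsilon^2)^{-N}-1$ | $O(\epsilon\sqrt N+N\epsilon^2)$ |
| Section 3 | $O(\lambda)$ | $O(\sqrt\lambda+\lambda)$ |

The variance bound in the last row needs either a small $\lambda$ or path splitting. Our duality bounds concern the expectation of the dual estimator, which is the reported upper bound; the bound of BGJ holds on every path. We also show that the last row, including its logarithm, is optimal for bounded $\lambda$ among single-path samplers with the same information.

European prices have been used in dual bounds before. Rogers (2002) uses them as martingales, and Kolodko and Schoenmakers (2004) use the maximum of the European options still alive. Look-ahead is also a familiar device in sequential Monte Carlo (Lin, Chen and Liu 2013). To our knowledge, the bisection rule, the logarithmic bounds and the matching lower bound are new.

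Section 2 sets up the problem and reduces both errors to one quantity. Section 3 presents the sampler and the main result. Section 4 proves the lower bound.

## 2 MATHEMATICAL FRAMEWORK

Let $(X_n:0\le n\le N)$ be a Markov process under the pricing measure $P$, with $X_0$ fixed. Its transition densities with respect to a reference measure are $f_n(x,y)$, and $P_n$ denotes the corresponding operator. The discounted payoffs $g_n\ge0$ are integrable. The value and continuation functions, assumed finite, satisfy

$$Q_N=0,\qquad Q_n=P_nJ_{n+1}\quad(n<N),\qquad J_n=\max(g_n,Q_n).$$

We write $J_n$ for $J_n(X_n)$ when no confusion can arise, and similarly for other functions. We write $E_n$ for expectation under $P$ given $X_0,\dots,X_n$, and $V$ for variance under the sampler in use. The process $J_n$ is a supermartingale, and $\tau^*=\min\{n:g_n=J_n\}$ is optimal. We assume $J_0>0$ but allow later values to vanish.

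We are given functions $\tilde J_n$ and a number $0<\epsilon\le1/2$ such that

$$(1-\epsilon)J_n(x)\le\tilde J_n(x)\le(1+\epsilon)J_n(x)\quad\text{for all }n,x.\tag{1}$$

This is the error hypothesis of BGJ. Set

$$\kappa=\frac{1+\epsilon}{1-\epsilon},\qquad \delta=1-\frac1\kappa\in[\epsilon,2\epsilon].$$

Since $\tau^*$ is unknown in practice, we also consider the computable rule

$$\hat\tau=\min\{n:(1+\epsilon)g_n\ge\tilde J_n\}.$$

This is a relative version of the classical $\epsilon$-optimal rule (Shiryaev 1978). By (1), $\hat\tau\le\tau^*$ and $g_{\hat\tau}\ge J_{\hat\tau}/\kappa$.

### 2.1 Importance Sampling with Random Weights

A *sampler* generates successive states $X_{n+1}$ and weights $w_{n+1}\ge0$, possibly with auxiliary randomness. Let $\hat E_n$ denote expectation given its history to time $n$. We require

$$\hat E_n[w_{n+1}\phi(X_{n+1})]=(P_n\phi)(X_n)\tag{2}$$

for every $\phi\ge0$ that vanishes where $J_{n+1}$ does. Ordinary likelihood ratios satisfy (2), and so do random weights of the kind used by Fearnhead, Papaspiliopoulos and Roberts (2008).

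Put $L_0=1$ and $L_n=w_1\cdots w_n$. Iterating (2) gives

$$\hat E_s[L_n\Phi]=L_sE_s[\Phi],\qquad s\le n,\tag{3}$$

for every function $\Phi\ge0$ of $X_0,\dots,X_n$ that vanishes when $J_n=0$. In particular, $L_{\tau^*}g_{\tau^*}$ has mean $J_0$. The dual estimator

$$U=\max_{n\le N}L_ng_n$$

therefore has mean at least $J_0$.

We measure the error of one step by

$$\rho_{n+1}=\frac{w_{n+1}J_{n+1}}{Q_n},\qquad \chi_n^2=\hat E_n(\rho_{n+1}-1)^2,$$

with $\rho_{n+1}=1$ if $Q_n=0$. By (2), $\hat E_n\rho_{n+1}=1$. The zero-variance densities $f_n^*(x,y)=f_n(x,y)J_{n+1}(y)/Q_n(x)$ give $\chi_n=0$. We write $E_n^*$ and $V_n^*$ for one-step means and variances under these densities.

### 2.2 Primal and Dual Estimators

Both estimators are controlled by any number $\beta$ such that

$$\hat E_s\sum_{n=s}^{N-1}L_nQ_n\chi_n^2\le\beta L_sJ_s\quad\text{for all }s.\tag{4}$$

The tools in the next proof are known. Part (a) adapts an entropy form of Doob's inequality (Harremoës 2008; see also Obłój, Spoida and Touzi 2014). Part (b) uses a summation argument of Garsia (1973).

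**Proposition 1** *Suppose that (1) and (4) hold and that the $\rho_n$ are bounded.*

*(a) $J_0\le\hat EU\le(1+\sqrt{2\beta}+\beta)J_0$.*

*(b) If $\beta\le1/16$, then*

$$V(L_{\tau^*}g_{\tau^*})\le4\beta J_0^2,\qquad \hat E(U-J_0)^2\le16\beta J_0^2,$$

$$\hat E(L_{\hat\tau}g_{\hat\tau}-J_0)^2\le(2\sqrt\beta+2\epsilon)^2J_0^2.$$

**Proof** Scale so that $J_0=1$. Let $Y_n=L_nJ_n$ and $\bar Y_n=\max_{i\le n}Y_i$. Then $Y_{n+1}=L_nQ_n\rho_{n+1}$ and $U\le\bar Y_N$.

(a) Let $D_n=\rho_1\cdots\rho_n$ and $\Gamma_n=\prod_{i<n}Q_i/J_i$, with $0/0=0$. Then $D$ is a martingale, $Y_n=\Gamma_nD_n$, and $\Gamma_{N+1}=0$. The numbers $\gamma_i=\Gamma_i-\Gamma_{i+1}$ are nonnegative, are known at time $i$, and sum to one. Hence $Y_n=\hat E_n\sum_{i\ge n}\gamma_iD_i$.

Put $\mu=\hat E\bar Y_N$. Since $\bar Y_n-\bar Y_{n-1}\le Y_n\log(\bar Y_n/\bar Y_{n-1})$,

$$\mu-1\le\hat E\sum_i\gamma_iD_i\log\bar Y_i.$$

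Apply $x\log t\le x\log x-x+t$ with $x=D_i$ and $t=\bar Y_i/\mu$. Because $\hat E\sum_i\gamma_iD_i=1$ and $\hat E\sum_i\gamma_i\bar Y_i\le\mu$, we obtain

$$\mu-1-\log\mu\le\hat E\sum_i\gamma_iD_i\log D_i=\hat E\sum_{n<N}\Gamma_{n+1}D_n\,\hat E_n[\rho_{n+1}\log\rho_{n+1}].$$

The equality is summation by parts. Now $\Gamma_{n+1}D_n=L_nQ_n$ and $x\log x\le x(x-1)$, so (4) bounds the right side by $\beta$. The function $x-1-\log x$ increases for $x\ge1$, and it is at least $t^2/2$ at $x=1+t+t^2/2$ for $t\ge0$. Taking $t=\sqrt{2\beta}$ proves (a).

(b) Consider the martingale $M_n=\sum_{i<n}L_iQ_i(\rho_{i+1}-1)$. We have $Y_n\le1+M_n$, with equality for $n\le\tau^*$. Put $a_n=L_nQ_n\chi_n^2$ and $\bar Y_{-1}=0$. Then

$$\hat EM_N^2\le\hat E\sum_n\bar Y_na_n=\hat E\sum_s(\bar Y_s-\bar Y_{s-1})\,\hat E_s\sum_{n\ge s}a_n\le\beta\hat E\bar Y_N^2.$$

Doob's inequality gives $\|\bar Y_N\|_2\le1+2\|M_N\|_2$. Hence

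$$\|M_N\|_2\le\frac{\sqrt\beta}{1-2\sqrt\beta}\le2\sqrt\beta.$$

The first two claims follow from $L_{\tau^*}g_{\tau^*}=1+M_{\tau^*}$ and $M_{\tau^*}\le U-1\le\max_nM_n$, using Doob's inequality again. For the third, $L_{\hat\tau}g_{\hat\tau}$ lies between $(1+M_{\hat\tau})/\kappa$ and $1+M_{\hat\tau}$. Its distance from one is therefore at most $|M_{\hat\tau}|+\delta$. □

### 2.3 Approximation Error under One-Step Biasing

BGJ sample from

$$\tilde f_n(x,y)=\frac{f_n(x,y)\tilde J_{n+1}(y)}{(P_n\tilde J_{n+1})(x)}$$

and use the weights $f_n/\tilde f_n$. We first determine the worst-case variance of this sampler.

**Proposition 2** *Under (1), the sampler of BGJ satisfies (4) with $\beta=N\epsilon^2/(1-\epsilon^2)$, and*

$$V(L_{\tau^*}g_{\tau^*})\le\big((1-\epsilon^2)^{-N}-1\big)J_0^2.$$

*The variance bound is attained for every $N$ and $\epsilon$.*

**Proof** With $h=\tilde J_{n+1}/J_{n+1}$ we have $1+\chi_n^2=E_n^*[h]\,E_n^*[1/h]$. By (1), $h+(1-\epsilon^2)/h\le2$. Taking expectations and applying the arithmetic-geometric mean inequality gives $1+\chi_n^2\le(1-\epsilon^2)^{-1}$, which is Kantorovich's inequality. This proves (4), since $\hat E_s[L_nQ_n]\le L_sJ_s$. It also proves the variance bound, since $L_{\tau^*}g_{\tau^*}=J_0\rho_1\cdots\rho_{\tau^*}$.

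For equality, let $X_1,\dots,X_N$ be independent fair signs. Take $g_N=1$ and $g_n=0$ for $n<N$, with $\tilde J_0=1$ and $\tilde J_n=1+\epsilon X_n$ for $n\ge1$. □

Exponential growth is thus a property of the sampler itself, and avoiding it requires a different sampler.

## 3 PROPOSED METHODOLOGY

For $n\le k$, let

$$u_{n,k}(x)=E[\tilde J_k(X_k)\mid X_n=x]$$

be the price of the European claim that pays $\tilde J_k$ at date $k$. We assume that these prices can be evaluated, and that we can sample from the densities proportional to $f_n(x,y)u_{n+1,k}(y)$. BGJ make the same assumption for $k=n+1$.

Their untruncated basis functions meet the assumption for all $k$. These functions have the form $\exp(\alpha_1\log^2y+\alpha_2\log y)$ with $\alpha_1\le0$. A lognormal transition maps such a function to a positive multiple of another one. For nonnegative combinations of them, every $u_{n,k}$ is therefore explicit, and every required density is a lognormal mixture.

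### 3.1 Choosing the Maturity

Set $\theta=\kappa^{-2}$. Each path carries a set of marked dates, initially $\{0,N\}$. At each time $n<N$ we proceed as follows.

1. Find the consecutive marked dates $a\le n<b$.
2. If $b-a\ge2$ and $u_{n,b}(X_n)<\theta\tilde J_n(X_n)$, *bisect* $[a,b]$ by marking $\lfloor(a+b)/2\rfloor$, and return to step 1.
3. Otherwise set $I_n=[a,b]$ and use the maturity $b_n=b$.

At most $N-1$ bisections occur on a path, so the rule evaluates at most $2N$ European prices. Call $n\ge1$ a *restart* if $I_n\ne I_{n-1}$. The next result shows that restarts are few when each is weighted by the option value.

**Proposition 3** *Under (1), for every $s<N$,*

$$J_s+E_s\sum_{s<n<N}J_n\mathbf 1\{n\text{ is a restart}\}\le\nu J_s,\qquad \nu=\frac8\delta\log(1+2N\delta).$$

**Proof** The intervals that can be bisected form a binary tree with levels $j=0,\dots,\ell-1$, where $\ell=\lceil\log_2N\rceil$. Level $j$ has at most $2^j$ intervals, and their interiors are disjoint. For $I=[a,b]$ in the tree, let $\sigma_I\in\{a,\dots,b-1,\infty\}$ be the stopping time at which it is bisected.

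On $\{\sigma_I=n\}$, the test in step 2 and (1) give $E_nJ_b\le\theta\kappa J_n=(1-\delta)J_n$. For $b>s$, it follows that

$$\delta E_s[J_{\sigma_I};\,s<\sigma_I<\infty]\le E_s[J_{\sigma_I}-J_b;\,s<\sigma_I<\infty]\le E_s[J_{\max(a,s)}-J_b].$$

The last step is optional sampling at the time that equals $\sigma_I$ on the indicated event and $b$ otherwise.

Since $E_sJ_k$ is nonnegative and nonincreasing in $k\ge s$, the right sides sum to at most $J_s$ over one level. Optional sampling also gives $E_s[J_{\sigma_I};\,s<\sigma_I<\infty]\le J_s$ for each $I$. Therefore

$$\sum_{I\text{ at level }j}E_s[J_{\sigma_I};\,s<\sigma_I<\infty]\le\min(2^j,1/\delta)J_s.\tag{5}$$

A restart $n>s$ is either a bisection time or the midpoint of an interval bisected before $n$. We bound the contributions from level $j$ as follows.

- Bisection times contribute at most the right side of (5).
- Midpoints of intervals bisected after time $s$ contribute at most the same amount, by the supermartingale property.
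- An interval bisected by time $s$, with midpoint after $s$, satisfies $a\le s<b$. There is at most one such interval at level $j$, and it contributes at most $J_s$.

The quantity to be bounded is thus at most $\big(1+3\sum_{j<\ell}\min(2^j,1/\delta)\big)J_s$.

The function $\log\frac{1+2x}{1+x}$ is increasing and concave on $x\ge0$, so $\min(x,1)\le\frac52\log\frac{1+2x}{1+x}$. Apply this at $x=2^j\delta$ and sum over $j$; the sum telescopes. Using also $\delta\le\frac{15}2\log(1+\delta)$, we get

$$1+3\sum_{j<\ell}\min(2^j,1/\delta)\le\frac{15}{2\delta}\log(1+2^\ell\delta)\le\nu.\qquad\square$$

### 3.2 Generating a Transition

Given $X_n=x$ and $b=b_n$, we bias the next transition by

$$\psi_{n+1}(y)=\max\big(u_{n+1,b}(y),\,\theta\tilde J_{n+1}(y)\big).$$

The second term protects states in which most of the value would be lost by waiting until $b$. Write

$$u=u_{n,b}(x),\qquad v=(P_n\tilde J_{n+1})(x),\qquad c=(P_n\psi_{n+1})(x).$$

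The numbers $u$ and $v$ are available, but $c$ need not be. If $v=0$, nothing more can be earned, and we set all later weights to zero. Otherwise we take two independent steps.

First, draw $X_{n+1}$ from the density $f_n(x,y)\psi_{n+1}(y)/c$ by rejection. The proposal is proportional to $f_n(x,y)\big(u_{n+1,b}(y)+\theta\tilde J_{n+1}(y)\big)$, which is a mixture of two available densities. Each proposal is accepted with probability at least $1/2$.

Second, for a fixed integer $m\ge1$, draw $X_1',\dots,X_m'$ independently from $\tilde f_n(x,\cdot)$. Set

$$\hat c=u+\frac vm\sum_{i=1}^m\left(\theta-\frac{u_{n+1,b}(X_i')}{\tilde J_{n+1}(X_i')}\right)^+,\qquad w_{n+1}=\frac{\hat c}{\psi_{n+1}(X_{n+1})}.$$

Since $P_nu_{n+1,b}=u_{n,b}$, the estimate $\hat c$ has mean $c$, and (2) follows. Thus $\hat c-u$ is an average of $m$ independent terms in $[0,\theta v]$ with mean $c-u$. As $c\ge\max(u,\theta v)$,

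$$\hat c\le2c,\qquad V(\hat c/c)\le\frac{c-u}{mc}.\tag{6}$$

A transition takes at most $m+2$ draws on average. Property (2) needs only that the prices be finite and that $\tilde J_n>0$ wherever $J_n>0$. In that case $\hat EU$ remains a valid upper bound even if (1) fails.

### 3.3 Error Bounds

Between restarts, the ratio of the biasing function to the true value is a bounded submartingale under the zero-variance densities. Its accumulated variance therefore does not depend on how long the maturity is kept. The next proof makes this precise.

**Proposition 4** *Assume (1). Let $K=\kappa^3$ and $\alpha=(K-1)^2+(K-1)/m$. For the sampler above, $\rho_n\le2K$, each $\chi_n$ is a function of $X_0,\dots,X_n$, and*

$$E_s\sum_{n=s}^{N-1}Q_n\chi_n^2\le\alpha\nu J_s\quad\text{for all }s<N.\tag{7}$$

**Proof** Let $r=\theta(1-\epsilon)$. By (1) and the supermartingale property, $u_{n+1,b}\le(1+\epsilon)J_{n+1}$. Hence

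$$R_{n+1}=\frac{\psi_{n+1}(X_{n+1})}{rJ_{n+1}}\in[1,K],$$

where we set $R_{n+1}=1$ if $J_{n+1}=0$.

Suppose that $Q_n>0$, and put

$$\bar R_n=E_n^*R_{n+1}=\frac c{rQ_n},\qquad R_n'=\frac u{rQ_n}.$$

We claim that

$$1\le R_n'\le\bar R_n\le K,\qquad R_n'\ge R_n\ \text{ if }I_n=I_{n-1}.\tag{8}$$

The inequality $R_n'\le\bar R_n$ is $u\le c$. When the rule of Section 3.1 ends, either $u\ge\theta\tilde J_n\ge rQ_n$, or $b_n=n+1$ and $u=v\ge(1-\epsilon)Q_n$. In both cases $R_n'\ge1$. If $I_n=I_{n-1}$, this interval has length at least two, so $u\ge\theta\tilde J_n$. Then $u=\psi_n(X_n)=rR_nJ_n\ge rR_nQ_n$. This proves (8).

We have $\rho_{n+1}=(\hat c/c)(\bar R_n/R_{n+1})\le2K$, and the two factors are conditionally independent. The law of $X_{n+1}$ has density $R_{n+1}/\bar R_n$ with respect to $f_n^*$. Hence

$$1+\chi_n^2=\big(1+V(\hat c/c)\big)\,E_n^*[\bar R_n/R_{n+1}],$$

which depends only on $X_n$ and $b_n$. Since $R_{n+1}\ge1$, the last expectation is at most $\bar R_n$. Moreover,

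$$E_n^*\!\left[\frac{\bar R_n}{R_{n+1}}\right]-1=E_n^*\!\left[\frac{(R_{n+1}-\bar R_n)^2}{R_{n+1}\bar R_n}\right]\le V_n^*(R_{n+1}).$$

Together with (6), these facts give

$$\chi_n^2\le V_n^*(R_{n+1})+\frac{\bar R_n-R_n'}m.\tag{9}$$

Now define

$$F(x)=(K-1)^2-(x-1)^2+\frac{K-x}m.$$

On $[1,K]$ this function decreases from $\alpha$ to $0$, with slope at most $-1/m$. Also, $E_n^*F(R_{n+1})=F(\bar R_n)-V_n^*(R_{n+1})$. Thus (8) and (9) imply

$$\chi_n^2+E_n^*F(R_{n+1})\le F(R_n').$$

Multiply by $Q_n\le J_n$ and use (8) again. We find that

$$Q_n\chi_n^2+E_n[J_{n+1}F(R_{n+1})]\le\begin{cases}\alpha J_n&\text{always},\\ J_nF(R_n)&\text{if }I_n=I_{n-1}.\end{cases}$$

This also holds when $Q_n=0$, since the left side then vanishes.

Use the first bound at $n=s$ and at restarts, and the second at all other times. Sum over $n\ge s$ and take expectations. The terms involving $F$ either cancel or are nonnegative and can be dropped from the left side. What remains on the right is $\alpha$ times the quantity bounded in Proposition 3. □

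We can now state the main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose that (1) holds with $0<\epsilon\le1/2$. Run the sampler of Sections 3.1 and 3.2 with $m\ge1$ auxiliary draws per date, and let*

$$\beta=C\left(\epsilon+\frac1m\right)\log(1+N\epsilon).$$

*(a) For every $N$,*

$$J_0\le\hat E\max_{n\le N}L_ng_n\le(1+\sqrt{2\beta}+\beta)J_0.$$

*(b) If $\beta\le1/16$, then*

$$V(L_{\tau^*}g_{\tau^*})\le4\beta J_0^2,\qquad \hat E\Big(\max_{n\le N}L_ng_n-J_0\Big)^2\le16\beta J_0^2.$$

*In this case the computable estimator $L_{\hat\tau}g_{\hat\tau}$ has root mean square error at most $(2\sqrt\beta+2\epsilon)J_0$.*

*In particular, $m=\lceil1/\epsilon\rceil$ gives $\beta\le2C\epsilon\log(1+N\epsilon)$.*

**Proof** Convexity in $\epsilon$ gives $K-1\le52\epsilon$ on $(0,1/2]$. Since $\epsilon\le\delta\le2\epsilon$, we have $\nu\le32\epsilon^{-1}\log(1+N\epsilon)$. Hence $\alpha\nu\le\beta$ for an absolute constant $C$. By (3), inequality (7) implies (4), and Proposition 1 applies. □

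The condition in (b) allows $N$ to be exponentially large in $1/\epsilon$. For the sampler of BGJ, Proposition 2 shows that the worst-case relative variance stays bounded only while $N=O(\epsilon^{-2})$.

### 3.4 Removing the Restriction on the Horizon

Classical path splitting (Kahn and Harris 1951) extends the variance bound to all $N$. Fix $\tau\in\{\tau^*,\hat\tau\}$ and start one path with weight $W=1$.

At each date, a path that has reached $\tau$ stops and pays $Wg_\tau$. Every other path computes $\tilde y=W\tilde J_n/\tilde J_0$. If $\tilde y>2\kappa^2$, the path is replaced by $\lceil\tilde y\rceil$ copies, which inherit its history and share its weight equally. All paths that have not stopped then move independently, each multiplying its weight by its own $w_{n+1}$. Let $G_\tau$ be the total amount paid.

**Theorem 2** *Under the assumptions of Theorem 1, for every $N$, the expected number of paths is at most $1+108\beta$. The estimator $G_{\tau^*}$ is unbiased, with variance at most $54\beta J_0^2$. The estimator $G_{\hat\tau}$ has root mean square error at most $(\sqrt{54\beta}+2\epsilon)J_0$.*

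**Proof** Scale so that $J_0=1$. Give each path the value $y=WJ_n$, frozen when the path stops. Then $\tilde y/\kappa\le y\le\kappa\tilde y$, so $y\le2\kappa^3\le54$ just before any transition.

Since $\tau\le\tau^*$, a transition preserves the conditional mean of $y$ and has conditional variance $y^2\chi_n^2\le54WQ_n\chi_n^2$. Splitting preserves total weight. By (3) and (7), the expected sum of these variances over all paths and dates is at most $54\beta$. The final sum $S$ of the values therefore has mean one and variance at most $54\beta$. We have $G_{\tau^*}=S$ in the first case and $S/\kappa\le G_{\hat\tau}\le S$ in the second, which proves the error bounds.

To count paths, sum $H(y)=((y-\kappa)^+)^2$ over all of them. This sum starts at zero and is never negative. Because $H(y+t)\le H(y)+H'(y)t+t^2$, transitions increase its expectation by at most $54\beta$ in total. A path that splits has $y>2\kappa$, so $H(y)\ge y^2/4\ge\tilde y/2$. Its copies have values at most $\kappa$, and hence $H=0$. Each split thus creates at most twice as many additional paths as the amount it removes from the sum. □

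## 4 A MATCHING LOWER BOUND

We now show that a better use of the European prices cannot remove the logarithm. Let $X_n$ be the word formed by the first $n$ letters of an independent uniform sequence from $\{1,2,3,4\}$. The *quote* at a word $x$ of length $n$ is the list

$$\big(g_n(x),\,u_{n,n}(x),\dots,u_{n,N}(x)\big).$$

Consider samplers that extend the current word by one letter at each step and satisfy (2) for every problem obeying (1). Call such a sampler *quote-based* if, given its history, the law of its next step depends on $(g,\tilde J)$ only through the quotes at $X_0,\dots,X_n$ and at their one-letter extensions. It may depend in any way on $N$, $\epsilon$ and $P$, and its computing time is unrestricted. The sampler of BGJ and the sampler of Theorem 1 are both quote-based.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge5$, $0<\epsilon\le1/2$ and $\lambda_1=\min\{1,\epsilon\log(1+N\epsilon)\}$. For every quote-based sampler there are $g$ and $\tilde J$ satisfying (1) such that*

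$$V(L_{\tau^*}g_{\tau^*})\ge c_0\lambda_1J_0^2,\qquad \hat E\max_{n\le N}L_ng_n\ge(1+c_0\sqrt{\lambda_1})J_0.$$

**Proof** We construct many pairs of states with equal quotes and different values.

*The payoffs.* Let $\eta=\epsilon/6$. A block of rank $0$ is one time step. A block of rank $j\ge1$ is one step followed by four blocks of rank $j-1$. Its length is $T_j=(4^{j+1}-1)/3$. We will choose integers $1\le h\le q\le1/\eta$ with $qT_h\le N$.

Divide the first $qT_h$ steps into $q$ blocks of rank $h$, and declare these blocks *active*. The path carries a scale $s$, initially one, and evolves as follows.

- The first step of an active block of positive rank is a *trial*. A hidden bit attached to the current word designates one of the letters $1,2$ as *live* and the other as the *decoy*. If the live letter is drawn, the four sub-blocks become active. Otherwise no block inside this block becomes active.
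- In an active block of rank $0$, the letters $1,2$ cause an *exit*. The payoff on arrival is $2\eta s$; all later payoffs are zero, and no further blocks are run. The letters $3,4$ double $s$.
- Other steps have no effect. A path that never exits has payoff $s$ at date $N$.

All other payoffs are zero, except for $g_0$.

Let $p$ be the number of active blocks not yet begun, so that $p\le q+3h\le4q$. Consider the process that equals $s(1+\eta p)$ before an exit and equals the payoff at the exit. The rules above make it a martingale up to the exit or date $N$. Hence, provided $g_0<1+\eta q$,

$$J_n=s(1+\eta p)\ \text{ before an exit},\qquad J_0=1+\eta q\le2,$$

and $\tau^*$ is the exit time, or $N$ if there is no exit. Set

$$z=qh,\qquad \Delta=\frac{\eta\sqrt z}{1600},\qquad g_0=(1-\Delta/4)J_0.$$

*The approximation.* Put $\tilde J=J$, with the following exception, defined by induction on the rank. Suppose that a block runs from date $t$ to date $t'$ and that its trial draws the decoy. For $t<n\le t'$, let $\tilde J_n$ equal the conditional mean that $\tilde J_n$ would have had if the live letter had been drawn.

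To check (1), consider an active block entered with scale $s$ and with $p'$ other active blocks not yet begun. We claim that for $t<n\le t'$,

$$E_t\tilde J_n=s(1+\eta p'+\eta d),\qquad 0\le d\le3,\tag{10}$$

where $d$ depends only on the rank and on $n-t$. For rank $0$, we have $d=1$.

For positive rank, note that each completed block preserves the expectation of $s\mathbf 1\{\text{no exit}\}$. Given the live letter, the mean of $\tilde J_n$ therefore has the form in (10) with a coefficient $d_+$. Here $d_+=4$ at $n=t+1$, and $d_+=4-i+d'$ during the $i$th sub-block, where $d'\in[0,3]$ by induction. So $0\le d_+\le6$. The decoy gives the same coefficient, while the letters $3,4$ give zero. Hence $d=d_+/2$, proving (10).

After a decoy, and until its block ends, $J_n=s(1+\eta p')$ and $0\le\tilde J_n-J_n\le6\eta s\le\epsilon J_n$. Thus (1) holds.

*What the sampler sees.* The live and decoy successors have the same quote. Their payoffs are both zero, and their prices for maturities up to $t'$ agree by construction. For a later maturity, the conditional mean of $\tilde J$ at date $t'$ is $s\mathbf 1\{\text{no exit}\}$ times a factor common to both cases. These prices therefore agree as well.

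Furthermore, the quote at a word does not depend on the bits attached to that word or its extensions, because these bits only interchange equally likely letters. It follows that no quote available when a trial is made depends on the bit of that trial.

Make all bits independent and fair, and include this randomness in the expectations below. Let $S_n$ be the number of live letters minus the number of decoys drawn by time $n$. The letter chosen at a trial is independent of its bit, given the sampler's history and the earlier bits. Hence $S_n$ is a martingale under the sampler.

*Behavior under the zero-variance measure.* Let $P^*$ have density $g_{\tau^*}/J_0$ with respect to $P$. Under $P^*$, the increment of $S$ at a trial has conditional mean

$$\frac{\eta}{1+\eta p}\in[\eta/5,\eta].\tag{11}$$

Let $Z_n$ count the trials made by time $n$. Suppose for the moment that every active block of rank $0$ is forced to double the scale. The active blocks then form a branching process with $q$ ancestors, offspring mean one and offspring variance three. The total $Z_N$ counts its first $h$ generations. It has mean $z$ and variance at most

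$$q\Big(\sum_{i<h}\sqrt{3i}\Big)^2\le3qh^3\le3z^2.$$

By the Paley–Zygmund inequality, $Z_N\ge z/2$ with probability at least $1/16$ under this forced law. On paths without an exit, $P^*$ equals $1/J_0$ times the forced law, since each doubling offsets a factor $1/2$ in probability. Therefore $P^*(Z_N\ge z/2)\ge1/32$.

Let $A=\lceil\sqrt z\rceil$, so that $A\le2\sqrt z$ and $A\eta\le1$. Let $\sigma$ be the first time that $|S_n|=A$, or $\tau^*$ if that is earlier. By (11),

$$E^*S_\sigma^2\le(1+2A\eta)E^*Z_\sigma\le3E^*Z_\sigma.$$

On $\{|S_\sigma|<A\}$ we have $Z_\sigma=Z_N$. Markov's inequality now gives

$$\frac1{32}\le P^*(Z_\sigma\ge z/2)+P^*(|S_\sigma|=A)\le\frac{5E^*Z_\sigma}z.$$

Using (11) once more, $E^*S_\sigma\ge\eta z/800$.

*The two errors.* Write $Y=L_{\tau^*}g_{\tau^*}/J_0$. By (3) and $\hat ES_\sigma=0$,

$$\frac{\eta z}{800}\le E^*S_\sigma=\hat E[(Y-1)S_\sigma]\le A\,\hat E|Y-1|.$$

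Some fixed choice of the bits therefore has $\hat E|Y-1|\ge\Delta$. For that choice, $\hat EY=1$ and $V(Y)\ge\Delta^2$. Moreover,

$$\frac{\hat EU}{J_0}\ge\hat E\max(1-\Delta/4,\,Y)\ge1+\frac12\hat E|Y-1|-\frac\Delta4\ge1+\frac\Delta4.$$

*Choice of parameters.* It remains to make $\eta^2z\ge\lambda_1/360$. Take $q=\lfloor\min(N/5,1/\eta)\rfloor$, and let $h\le q$ be the largest integer with $qT_h\le N$. Since $T_1=5$, we have $h\ge1$.

If $N/5\le1/\eta$, then $q\ge N/10$ and $\eta^2z\ge N\epsilon^2/360\ge\lambda_1/360$.

Otherwise $q\ge1/(2\eta)$. If $h=q$, then $\eta^2z\ge1/4$. If $h<q$, then $N<qT_{h+1}$, so $N\epsilon<2\cdot4^{h+2}$ and $\log(1+N\epsilon)\le5h$. In this last case $\eta^2z\ge\eta h/2\ge\lambda_1/60$. □

Taken together, Theorems 1 and 3 determine the best worst-case performance of quote-based samplers when $N\ge5$ and $\epsilon\log(1+N\epsilon)$ is below an absolute constant. The relative variance and the squared relative duality gap are both of exact order $\epsilon\log(1+N\epsilon)$.

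## 5 CONCLUDING REMARKS

Biasing by European prices, with maturities chosen by bisection, turns the exponential error bounds of BGJ into logarithmic ones. The argument needs no smoothness, mixing or margin condition, and its constants do not depend on the dimension.

Several limitations remain. We retain the uniform hypothesis (1), which is strong, and we assume exact European prices. The constant $C$ is large, and we have not tested the method numerically. Because of the auxiliary draws, the variance guarantee per unit of work improves on Proposition 2 only when $N\epsilon^2$ is large. The guarantee for the duality gap, which averaging cannot reduce, improves once $N\epsilon$ is large. Finally, Theorem 3 does not cover methods that explore several paths or compute nested expectations of nonlinear functions of the quotes.
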